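# Between Mean Estimation and Posterior Sampling: The Minimax Constant of Strongly Convex Learning with Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling attains the optimal rate for strongly convex empirical risk minimization under $\mu$-Gaussian differential privacy (GDP), and Lin et al. (2024) implement it in nearly linear time for smooth losses. Its risk guarantee is $2R_0$, where $R_0$ is the risk of the Gaussian mechanism for mean estimation. The known lower bounds reduce from mean estimation, so they cannot exceed $R_0$. We show that the minimax risk lies strictly between these two values. In high dimension, once the losses may have enough curvature, every $\mu$-GDP algorithm has risk at least $1.12R_0$. The hard instances place rounded cones on random subspaces, and the curvature they use is of the smallest possible order. In the other direction, a cascade of posterior samples at decreasing temperatures has risk at most $1.52R_0$ for all convex Lipschitz losses, in every dimension and with $\delta=0$. A single posterior sample cannot improve on the constant 2 at any temperature.

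## 1 Introduction

In differentially private learning, a constant factor in the risk translates directly into privacy budget or sample size. For strongly convex empirical risk minimization (ERM) the optimal *rate* has long been known (Bassily et al., 2014). Under $\mu$-GDP it is of the order

$$R_0:=\frac{dG^2}{2\alpha n\mu^2},$$

where $d$ is the dimension, $n$ the number of records, $G$ the Lipschitz constant and $\alpha$ the strong convexity per record.

Two results frame the *constant*. Posterior sampling has excess total risk at most $2R_0$ (Gopi et al., 2022). It is the reference mechanism that the localized ASAP algorithm of Lin et al. (2024) approximates by MCMC. On the other hand, the instances behind the lower bound are mean estimation problems, which the Gaussian mechanism solves with risk exactly $R_0$. Either value is a natural guess for the truth, so we ask:

> *Is posterior sampling optimal? If not, can strongly convex ERM be made as accurate as mean estimation?*

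Both answers are negative.

### 1.1 Our Contributions

1. **A lower bound above mean estimation.** Every $\mu$-GDP algorithm has worst-case risk at least $1.12R_0$ when $d$ and $n$ are large enough and the condition number satisfies $\kappa\gtrsim n\mu/\sqrt d$ (Theorem 1). The algorithm may be biased and computationally unbounded. For $\kappa=o(n\mu/\sqrt d)$, excess loss $(1+o(1))R_0$ is attainable with high probability (Proposition 2).

2. **A mechanism below posterior sampling.** The cooled posterior cascade (Algorithm 1) is $\mu$-GDP and has risk at most $1.52R_0$ without any smoothness assumption (Theorem 3). A two-step mechanism that draws only one posterior sample already achieves $1.74R_0$ (Proposition 4).

3. **An extremal example for posterior sampling.** At every temperature that is $\mu$-GDP, a single posterior sample has risk arbitrarily close to $2R_0$ or above it, even for a large constant $\kappa$ (Proposition 5).

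### 1.2 Related Work

Bassily et al. (2014) prove the lower bound for strongly convex ERM through packing (Hardt and Talwar, 2010) and fingerprinting (Bun et al., 2014) bounds for means. Dong et al. (2021) obtain the sharp constant for a class of noise-addition mechanisms in high dimension. Nonsmooth losses are known to be harder than smooth ones in $\ell_1$ geometry (Asi et al., 2021). For Euclidean strongly convex ERM, we know of no earlier lower bound above $R_0$, and no upper bound below $2R_0$ that covers all convex Lipschitz losses.

Our lower bound combines two familiar devices. One is group privacy at exponentially small probabilities (Bun and Steinke, 2016). The other is the leave-one-out comparison used in fingerprinting and score attacks (Cai et al., 2023). The new ingredient is a test of the *size of the error on a hidden subspace*.

Our mechanism uses the privacy theorem of Gopi et al. (2022) at each step. Its conditional draws are restricted Gaussian oracles (Lee et al., 2021), and its potentials are local entropies (Chaudhari et al., 2017). At constant temperature it is a discrete form of stochastic localization (Eldan, 2013), whose martingales guide our analysis. Iterating this transform with a changing temperature is the recursion in the Parisi formula (see Auffinger and Chen, 2015). Repeated localization was used in private optimization by Feldman et al. (2020).

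## 2 Problem Setup and Preliminaries

**Symbols and notations.** We write $\|\cdot\|$ for the Euclidean norm and $P_U$ for the orthogonal projection onto a subspace $U$.

### 2.1 Differentially Private Empirical Risk Minimization

A dataset $D=(\ell_1,\dots,\ell_n)$ consists of convex, $G$-Lipschitz, $\beta$-smooth functions on $\mathbb R^d$. The total loss is

$$\mathcal L_D(\theta)=\sum_{i=1}^n\Big(\ell_i(\theta)+\frac\alpha2\|\theta\|^2\Big).$$

We write the quadratic term separately because no function on $\mathbb R^d$ is both Lipschitz and strongly convex. Put $\kappa=\beta/\alpha$. The value $\kappa=0$ gives linear $\ell_i$, which is mean estimation, and $\kappa=\infty$ imposes no smoothness. Two datasets are neighbors if one is obtained from the other by replacing one $\ell_i$ with $0$. The minimax risk is

$$R^*=\inf_{\mathcal M\text{ is }\mu\text{-GDP}}\ \sup_D\ \mathbb E\,\mathcal L_D(\mathcal M(D))-\min\mathcal L_D .$$

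**Normalization.** Substitute $\theta=Gx/(\alpha n\mu)$ and multiply the loss by $\alpha n\mu^2/G^2$. The objective becomes

$$f(x)=\tfrac12\|x\|^2+\sum_{i=1}^n\ell_i(x),$$

where each $\ell_i$ is now $\mu$-Lipschitz and $(\kappa/n)$-smooth, and $R_0$ becomes $d/2$. All algorithms and proofs use these units. The minimizer $x^*$ of $f$ moves by at most $\mu$ between neighbors.

### 2.2 Differential Privacy Definitions

A mechanism is **$\mu$-GDP** if its outputs on any two neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, at every significance level (Dong et al., 2022). We use three standard facts.

- Adding $\mathcal N(0,s^2I)$ to a statistic of sensitivity $\Delta$ is $(\Delta/s)$-GDP.
- Squared GDP parameters add under adaptive composition.
- If $D^-$ is obtained from $D$ by zeroing $N$ records, then the Rényi divergence of every order $\sigma>1$ satisfies

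$$\mathsf D_\sigma\big(\mathcal M(D)\,\|\,\mathcal M(D^-)\big)\le \sigma N^2\mu^2/2. \tag{1}$$

### 2.3 Exact Posterior Sampling: DP and Utility Guarantees

Posterior sampling at temperature $T$ draws from the density proportional to $e^{-f/T}$.

**Lemma 1** (Gopi et al., 2022). *Let $V,V'$ be $\rho$-strongly convex on a convex set, with $V-V'$ being $L$-Lipschitz there. The densities proportional to $e^{-V/T}$ and $e^{-V'/T}$ on that set satisfy the GDP inequality with parameter $L/\sqrt{\rho T}$.*

**Lemma 2** (de Klerk and Laurent, 2018). *If $V$ is convex and $X$ has density proportional to $e^{-V/T}$ on a convex subset of $\mathbb R^d$, then $\mathbb EV(X)$ exceeds the minimum of $V$ on that set by at most $Td$.*

Taking $T=1$ gives a $\mu$-GDP mechanism with risk at most $d=2R_0$.

## 3 Technical Tools

### 3.1 Overview: Why does curvature change the constant?

This subsection gives intuition only. Accuracy on linear losses forces a private algorithm to make an error of about 1 per coordinate, even on a subspace $W$ that no record involves.

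Now let a group of records contribute the cone $k\sqrt m\,\|P_Ux\|$, where $U$ is a random $m$-dimensional subspace. Without this group, the algorithm cannot tell $U$ from $W$. Its error per coordinate on $U$ is then below $r$ times that on $W$ with probability about $e^{-m\psi(r)/2}$, where

$$\psi(r)=r^2-1-2\ln r .$$

By (1), the group can make this event likely only if $\psi(r)\le k^2$. For small $k$ this means $r\gtrsim1-k/\sqrt2$. The excess loss on $U$ is therefore about

$$\tfrac m2(r^2+2kr)\approx\tfrac m2\big(1+(2-\sqrt2)k\big).$$

The cone adds more loss than a private algorithm can save by shrinking its error.

For the upper bound, posterior sampling has risk $R_0$ on quadratics and approaches $2R_0$ on steep cones. If a sample is revealed from coarse to fine scales, its risk on a steep cone depends only on the temperature at the fine scales. We can therefore save privacy by heating the coarse scales and spend it on cooling the fine ones.

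### 3.2 Hidden Subspaces

**Lemma 3.** *Let $\mathcal M$ be $\mu$-GDP and let $(D,D^-,U,W)$ be random. Suppose that $D^-$ is obtained from $D$ by zeroing $N$ records, and that $U\perp W$ are subspaces of dimensions $q$ and $w$. Suppose also that, given $D^-$ and $U\oplus W$, the pair $(U,W)$ is a uniformly random orthogonal splitting of $U\oplus W$. Then for $X\sim\mathcal M(D)$, all $a,b>-1$ and all $\sigma>1$,*

$$\mathbb P\big(a\|P_UX\|^2+b\|P_WX\|^2<0\big)\le\exp\Big(-\frac{\sigma-1}{2\sigma}\big[q\ln(1+a)+w\ln(1+b)-\sigma N^2\mu^2\big]\Big).$$

### 3.3 Smoothing the Objective

For a strongly convex $V:\mathbb R^d\to\mathbb R$ and $h,T>0$, define

$$\mathsf S_{h,T}V(z)=-T\ln\int\exp\Big(-\frac1T\Big[V(x)+\frac{\|x-z\|^2}{2h}\Big]\Big)dx .$$

Let $\pi_z$ be the probability density proportional to the integrand. Smoothing reduces strong convexity and sensitivity by the same factor.

**Lemma 4.** *Let $V,V'$ be $\rho$-strongly convex, with $V-V'$ being $L$-Lipschitz. Then $\Phi=\mathsf S_{h,T}V$ is smooth, and*

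$$\nabla\Phi(z)=\frac{z-\mathbb E_{\pi_z}X}{h},\qquad \nabla^2\Phi(z)=\frac Ih-\frac{\operatorname{Cov}_{\pi_z}(X)}{Th^2}. \tag{2}$$

*Moreover, $\Phi$ is $\frac{\rho}{1+h\rho}$-strongly convex and $\mathsf S_{h,T}V-\mathsf S_{h,T}V'$ is $\frac{L}{1+h\rho}$-Lipschitz.*

Both lemmas are proved in Appendix A.

## 4 Main Results: The Minimax Constant

### 4.1 ERM Is Strictly Harder than Mean Estimation

**Theorem 1** (Lower bound). *There are absolute constants $C,c>0$ with the following property. Suppose*

$$d\ge C,\qquad \mu\le\sqrt d/C,\qquad n\ge C\sqrt d/\mu,\qquad \kappa\ge Cn\mu/\sqrt d .$$

*For every $\mu$-GDP mechanism there is a dataset on which its excess loss is at least $1.121R_0$ with probability at least $1-e^{-cd}$. Moreover, $R^*\ge1.12R_0$.*

The proof is in Appendix B. It uses privacy only through (1), so the theorem also holds under the weaker requirement of $(\mu^2/2)$-zero-concentrated DP (Bun and Steinke, 2016). When $n$ is of order $\sqrt d/\mu$, a constant condition number suffices.

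The order of $\kappa$ in the high-probability bound cannot be reduced.

**Proposition 2** (Low curvature). *If $d\to\infty$ and $\kappa=o(n\mu/\sqrt d)$, there is a $\mu$-GDP mechanism whose excess loss is at most $(1+o(1))R_0$ with probability $1-o(1)$, uniformly over datasets.*

### 4.2 The Cooled Posterior Cascade and Its Guarantees

Fix an integer $K\ge2$ and set

$$\rho_i=\frac iK,\qquad T_i=\frac{\ln3}{2}\,(3-2\rho_i),\qquad v_i=\frac1{\rho_i}-1,\qquad h_i=v_i-v_{i+1}.$$

Here $v_i$ is defined for $1\le i\le K$ and $h_i$ for $1\le i<K$. Note that $v_K=0$.

> **Algorithm 1: Cooled posterior cascade**
>
> 1. Set $\Phi_K=f$, and $\Phi_i=\mathsf S_{h_i,T_i}\Phi_{i+1}$ for $i=K-1,\dots,1$.
> 2. Draw $Z_1$ with density proportional to $\exp(-\Phi_1(x)/T_0)$.
> 3. For $i=1,\dots,K-1$, draw $Z_{i+1}$ with density proportional to $\exp\big(-[\Phi_{i+1}(x)+\|x-Z_i\|^2/(2h_i)]/T_i\big)$.
> 4. Return $Z_K$.

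**Theorem 3** (Upper bound). *For all $d,n,\mu$ and all $\kappa\in[0,\infty]$, Algorithm 1 is $\mu$-GDP and its expected excess loss is at most $(1.514+2.2/K)R_0$. In particular, $R^*\le1.514R_0$, and $K=400$ achieves $1.52R_0$.*

The proof is in Appendix C.

Part of this gain needs only one posterior sample. The end-to-end algorithm of Lin et al. (2024) first releases a perturbed minimizer. It allows a quadratic penalty around that point, but sets the weight of the penalty to zero. A positive weight improves the constant.

**Proposition 4** (Two steps). *Draw $Y\sim\mathcal N(x^*,5I)$. Then return $X$ with density proportional to $\exp\big(-\frac65[f(x)+\frac14\|x-Y\|^2]\big)$. This mechanism is $\mu$-GDP and has risk at most $\frac{125}{72}R_0<1.74R_0$.*

No sharper analysis of ordinary posterior sampling could give either improvement.

**Proposition 5** (Posterior sampling has constant 2). *Let $k\ge1$, $\kappa\ge k^3$ and $n\ge k\sqrt d/\mu$. There is a dataset on which posterior sampling, at any fixed temperature for which it is $\mu$-GDP, has risk at least $(2-5/k)R_0$.*

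The three propositions are proved in Appendix D.

**Comparing to the existing work.** The table lists risks in units of $R_0$, for convex Lipschitz losses with large $d$ and $n$.

| Result | Type | Constant |
|---|---|---|
| Reductions from mean estimation (Bassily et al., 2014) | lower bound | at most 1 |
| **Theorem 1** | lower bound | **1.12** |
| **Theorem 3** | upper bound | **1.514** |
| **Proposition 4** | upper bound | 1.74 |
| Posterior sampling (Gopi et al., 2022), tight by Proposition 5 | upper bound | 2 |

The worst-case risk of the mechanism that ASAP approximates can thus be lowered by at least 24%, and by at most 44%.

## 5 Conclusion

Under Gaussian DP, strongly convex ERM is strictly harder than mean estimation, and posterior sampling does not solve it optimally. The additional cost appears when the condition number reaches the order $n\mu/\sqrt d$, and it stays bounded as $\kappa\to\infty$.

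**Limitations.** We do not determine the exact constant within $[1.12,1.514]$. Algorithm 1 assumes exact sampling from nested integrals, and we make no claim about its running time. We do not treat the corresponding constant under pure $\varepsilon$-DP.

# Appendix

## A Proofs of the Supporting Lemmas

We first record two standard facts. Let $X$ have density proportional to $e^{-V/T}$ on $\mathbb R^d$, where $V$ is $\rho$-strongly convex. The inequality of Brascamp and Lieb (1976) gives

$$\operatorname{Var}\varphi(X)\le TL^2/\rho\quad\text{for every $L$-Lipschitz }\varphi. \tag{3}$$

If $\nabla V$ grows at most linearly, integration by parts gives, for every fixed $z$,

$$\mathbb E\nabla V(X)=0,\qquad \mathbb E\langle\nabla V(X),X-z\rangle=Td,\qquad \mathbb E\|\nabla V(X)\|^2=T\,\mathbb E\operatorname{tr}\nabla^2V(X). \tag{4}$$

The first two identities need only the almost-everywhere gradient. We use the third only for smooth $V$ with bounded Hessian.

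### A.1 Proof of Lemma 3

Let $E=\{x:a\|P_Ux\|^2+b\|P_Wx\|^2<0\}$ and $X^-\sim\mathcal M(D^-)$. Given $D^-$, $U\oplus W$ and $X^-$, the splitting is still uniform.

If $P_{U\oplus W}X^-=0$, then $X^-\notin E$. Otherwise, the direction of this projection is uniform in a basis adapted to the splitting. Hence, for independent chi-squared variables,

$$\mathbb P(X^-\in E)\le\mathbb P(a\chi_q^2+b\chi_w^2<0)\le\mathbb Ee^{-(a\chi_q^2+b\chi_w^2)/2}=(1+a)^{-q/2}(1+b)^{-w/2}.$$

Conditionally on $(D,D^-,U,W)$, Hölder's inequality and (1) give

$$\mathbb P(X\in E)\le\big(e^{\sigma N^2\mu^2/2}\,\mathbb P(X^-\in E)\big)^{1-1/\sigma}.$$

The right side is concave in $\mathbb P(X^-\in E)$, so the inequality also holds unconditionally. Combining the two displays proves the lemma. ∎

### A.2 Proof of Lemma 4

Differentiating under the integral gives (2). The potential of $\pi_z$ is $(\rho+1/h)$-strongly convex, so (3) yields $\operatorname{Cov}_{\pi_z}(X)\preceq TI/(\rho+1/h)$. Therefore

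$$\nabla^2\Phi\succeq\Big(\frac1h-\frac1{h^2(\rho+1/h)}\Big)I=\frac{\rho}{1+h\rho}I.$$

Next let $\varphi=V'-V$. For $s\in[0,1]$, let $m_s$ be the mean of the density $\pi_z$ built from $V+s\varphi$, which is $\rho$-strongly convex. For a unit vector $e$, Cauchy–Schwarz and (3) give

$$\Big|\frac d{ds}\langle e,m_s\rangle\Big|=\frac1T\big|\operatorname{Cov}(\langle e,X\rangle,\varphi(X))\big|\le\frac L{\rho+1/h}.$$

By (2), the gradients of the two smoothed functions differ in norm by $\|m_1-m_0\|/h\le L/(1+h\rho)$. ∎

## B Proof of Theorem 1

**Constants.** Set $r=0.7$ and $k=0.4509$. Then $\psi(r)>0.20334$ and $k^2<0.20332$, so $\eta:=\psi(r)-k^2$ is positive. Also $r^2+2kr=1.12126$. Fix $\zeta\in(0,1/4)$ so small that, with $s_0=(1-\zeta)^{3/2}$,

$$(1-2\zeta)\big(r^2s_0^2+2k(rs_0-\zeta)\big)\ge1.121. \tag{5}$$

Define

$$I=\lceil6/\zeta^4\rceil,\quad J=\lceil4/(\zeta\eta)\rceil,\quad w=\lfloor\zeta d\rfloor,\quad m=\Big\lfloor\frac{d-w-I}J\Big\rfloor,\quad A=\sqrt{\frac{\zeta w}{1+\zeta}} .$$

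The numbers $I$ and $J$ are absolute constants. For large $d$,

$$w\ge\zeta d/2,\qquad A^2\ge\zeta^2d/3,\qquad m/w\le\eta/2,\qquad Jm\ge(1-2\zeta)d.$$

**The random dataset.** Draw a Haar-distributed orthogonal matrix. From disjoint sets of its columns, form unit vectors $e_1,\dots,e_I$, subspaces $V_1,\dots,V_J$ of dimension $m$, and a subspace $W$ of dimension $w$. Let

$$f(x)=\frac12\|x\|^2-\sum_{i=1}^IA\langle e_i,x\rangle+\sum_{j=1}^Jk\sqrt m\Big(\sqrt{\|P_{V_j}x\|^2+\zeta^2m}-\zeta\sqrt m\Big).$$

Call each of the $I+J$ summands a *group*. A group is convex and $M$-Lipschitz, where $M=A$ or $M=k\sqrt m$. Split it into $N=\lceil M/\mu\rceil$ equal records in fixed positions, so that $N\mu\le M+\mu$. Set all remaining records to zero.

Each record is $\mu$-Lipschitz and $\mu/(\zeta\sqrt m)$-smooth. At most $(I+J)(\sqrt d/\mu+1)$ records are used. The dataset is therefore admissible when $C$ is large.

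The minimizer is $x^*=A\sum_ie_i$. Since $f$ separates over the orthogonal pieces,

$$f(x)-f(x^*)\ge\frac12\sum_i(\langle e_i,x\rangle-A)^2+\sum_j\Big(\frac12\|P_{V_j}x\|^2+k\sqrt m\,\big(\|P_{V_j}x\|-\zeta\sqrt m\big)_+\Big). \tag{6}$$

Let $X$ be the output of the mechanism, and put $s^2=\|P_WX\|^2/w$.

Suppose we zero the group on $U=\operatorname{span}(e_i)$ or on $U=V_j$. The remaining dataset depends only on columns outside $U\oplus W$. By Haar invariance, Lemma 3 applies to every group.

**Step 1: the linear groups.** Take $U=\operatorname{span}(e_i)$, $a=-(1-\zeta^2)$ and $b=\zeta$. Then

$$\ln(1+a)+w\ln(1+b)-A^2=2\ln\zeta+w\Big(\ln(1+\zeta)-\frac\zeta{1+\zeta}\Big)=\Omega(d).$$

Because $A\le\sqrt d$ and $\mu\le\sqrt d/C$, this margin remains $\Omega(d)$ when $A^2$ is replaced by $\sigma(A+\mu)^2$, provided the constant $\sigma$ is close to 1 and $C$ is large. So, except with probability $e^{-\Omega(d)}$,

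$$\langle e_i,X\rangle^2\le\frac{\zeta ws^2}{1-\zeta^2}=\frac{A^2s^2}{1-\zeta}. \tag{7}$$

**Step 2: the cones.** Take $U=V_j$, $a=r^{-2}-1$ and $b=-(1-r^2)m/w$. The event in Lemma 3 is then $\|P_{V_j}X\|^2<r^2s^2m$. Using $\ln(1-y)\ge-y-y^2$ for $0\le y\le1/2$,

$$m\ln(1+a)+w\ln(1+b)-k^2m\ge m\Big(\psi(r)-\frac mw-k^2\Big)\ge\frac{m\eta}2=\Omega(d).$$

As in Step 1, except with probability $e^{-\Omega(d)}$,

$$\|P_{V_j}X\|\ge rs\sqrt m. \tag{8}$$

**Step 3: the excess loss.** By a union bound, (7) and (8) hold for all groups with probability at least $1-e^{-cd}$. On this event there are two cases.

- If $s\le s_0$, then (7) gives $|\langle e_i,X\rangle|\le(1-\zeta)A$ for all $i$. The first sum in (6) is at least $I\zeta^2A^2/2\ge d=2R_0$.
- If $s>s_0$, then by (8) the second sum in (6) is at least $\frac{Jm}2\big(r^2s_0^2+2k(rs_0-\zeta)\big)$. By (5), this is at least $1.121R_0$.

The probability is over both the matrix and the mechanism, so some fixed matrix achieves it. Excess loss is nonnegative, and $1.121(1-e^{-cd})\ge1.12$ when $C$ is large. ∎

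## C Proof of Theorem 3

**Privacy.** Since $h_i=1/\rho_i-1/\rho_{i+1}$, we have $\rho_{i+1}/(1+h_i\rho_{i+1})=\rho_i$. Backward induction with Lemma 4 shows that $\Phi_i$ is $\rho_i$-strongly convex. It also shows that $\Phi_i$ changes by a $\rho_i\mu$-Lipschitz function between neighbors.

By Lemma 1, the draw of $Z_{i+1}$ given $Z_i$ has squared GDP parameter at most

$$\frac{\rho_{i+1}^2\mu^2}{T_i(\rho_{i+1}+1/h_i)}=\frac{\rho_i\rho_{i+1}h_i\,\mu^2}{T_i}=\frac{\mu^2}{KT_i}.$$

For the first draw the bound is $\rho_1\mu^2/T_0=\mu^2/(KT_0)$. The total is at most $\mu^2$, because

$$\frac1K\sum_{i=0}^{K-1}\frac1{T_i}\le\frac2{\ln3}\int_0^1\frac{d\rho}{3-2\rho}=1.$$

**Accuracy, Step 1: two martingales.** For $1\le i\le K$, set

$$g_i=\nabla\Phi_i(Z_i),\qquad a_i=Z_i-v_ig_i,$$

and let $g_0=0$ and $a_0=\mathbb EZ_1$. By (2) and the first identity in (4), for $1\le i<K$,

$$\mathbb E[Z_{i+1}\mid Z_i]=Z_i-h_ig_i,\qquad \mathbb E[g_{i+1}\mid Z_i]=g_i.$$

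Also $\mathbb Eg_1=0$. Hence $(g_i)$ and $(a_i)$ are square-integrable martingales, ending at $g_K=\nabla f(Z_K)$ and $a_K=Z_K$.

Strong convexity gives

$$f(Z_K)-f(x^*)\le\langle g_K,a_K-x^*\rangle-\tfrac12\|a_K-x^*\|^2.$$

Write $\Delta g_i=g_{i+1}-g_i$ and $\Delta a_i=a_{i+1}-a_i$. Martingale increments are orthogonal and $g_0=0$, so

$$\mathbb Ef(Z_K)-f(x^*)\le\sum_{i=0}^{K-1}\Big(\mathbb E\langle\Delta g_i,\Delta a_i\rangle-\tfrac12\mathbb E\|\Delta a_i\|^2\Big). \tag{9}$$

**Step 2: the increments.** Let $\xi_0=Z_1-\mathbb EZ_1$, and $\xi_i=Z_{i+1}-\mathbb E[Z_{i+1}\mid Z_i]$ for $i\ge1$. Then $\Delta a_i=\xi_i-v_{i+1}\Delta g_i$. For $1\le i<K$, define

$$u_i=\frac1d\,\mathbb E\operatorname{tr}\nabla^2\Phi_i(Z_i)\in[\rho_i,1/h_i),\qquad Q_i=\Big(v_i+\frac{v_i^2}2\Big)u_i-\frac{v_i}2,$$

and put $Q_K=0$.

Fix $1\le i<K$. The gradient of the conditional potential at $Z_{i+1}$ is

$$S_i=g_{i+1}+\frac{Z_{i+1}-Z_i}{h_i}=\Delta g_i+\frac{\xi_i}{h_i}.$$

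By (2) and (4),

$$\mathbb E\|\xi_i\|^2=T_id\,(h_i-h_i^2u_i),\qquad \mathbb E\langle S_i,\xi_i\rangle=T_id,\qquad \mathbb E\|S_i\|^2=T_id\Big(u_{i+1}+\frac1{h_i}\Big). \tag{10}$$

The last identity is used only for $i\le K-2$. For $i=K-1$ we have $\Delta a_i=\xi_i$, so $\mathbb E\|\Delta g_i\|^2$ is not needed and the terms containing $v_K$ below are read as zero. Thus $f$ need not be smooth.

From (10),

$$\mathbb E\langle\Delta g_i,\xi_i\rangle=T_id\,h_iu_i,\qquad \mathbb E\|\Delta g_i\|^2=T_id\,(u_{i+1}-u_i).$$

Using $v_i=v_{i+1}+h_i$, we obtain

$$\mathbb E\langle\Delta g_i,\Delta a_i\rangle=T_id\,(v_iu_i-v_{i+1}u_{i+1}),$$

$$\mathbb E\|\Delta a_i\|^2=T_id\,\big[(v_i-v_i^2u_i)-(v_{i+1}-v_{i+1}^2u_{i+1})\big].$$

So the $i$-th term of (9) equals $T_id\,(Q_i-Q_{i+1})$.

For $i=0$, define the number $y$ by $\mathbb E\|\xi_0\|^2=T_0d\,(v_1+y)$. By (4),

$$\mathbb E\langle g_1,\xi_0\rangle=T_0d,\qquad \mathbb E\|g_1\|^2=T_0d\,u_1.$$

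The same expansion shows that the zeroth term of (9) is $T_0d\,(Q_0-Q_1)$, where $Q_0:=1-y/2$.

**Step 3: the number $y$ controls every level.** Cauchy–Schwarz applied to $\mathbb E\langle g_1,\xi_0\rangle$ gives $1/u_1\le v_1+y$. For $1\le i\le K-2$, Cauchy–Schwarz applied to (10) gives $(1+h_iu_{i+1})(1-h_iu_i)\ge1$. This is equivalent to $1/u_{i+1}\le1/u_i-h_i$. By induction,

$$u_i\ge\frac1{v_i+y}\qquad(1\le i<K).$$

Here $y>0$, since $v_{K-1}=h_{K-1}<1/u_{K-1}\le v_{K-1}+y$. Also $y\le1$, since (3) gives $v_1+y\le1/\rho_1=v_1+1$. Substituting into the definition of $Q_i$,

$$Q_i\ge\Big(1-\frac y2\Big)p_y(\rho_i),\qquad\text{where } p_y(\rho)=\frac{1-\rho}{1-\rho+\rho y}.$$

**Step 4: summation.** Let $\tau=(\ln3)/2$, so that $T_0=3\tau$ and $T_{i-1}-T_i=2\tau/K$. The function $p_y$ decreases from $p_y(0)=1$. Summation by parts in (9) gives

$$\frac{\mathbb Ef(Z_K)-f(x^*)}{d/2}\le6\tau Q_0-\frac{4\tau}K\sum_{i=1}^{K-1}Q_i\le\tau(2-y)\Big(\Psi(y)+\frac2K\Big),$$

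where

$$\Psi(y)=3-2\int_0^1p_y(\rho)\,d\rho=3-\frac2{1-y}-\frac{2y\ln y}{(1-y)^2},\qquad \Psi(1)=2.$$

For each $\rho$, the value $p_y(\rho)$ is convex in $y$, so $\Psi$ is concave. We have $\Psi(1/3)=\frac32\ln3$ and $\Psi'(1/3)=9(\ln3-1)$. The tangent at $1/3$ therefore gives

$$\Psi(y)\le B_0+B_1y,\qquad B_0=3-\tfrac32\ln3,\quad B_1=9(\ln3-1).$$

Maximizing the resulting quadratic in $y$,

$$\tau(2-y)\Psi(y)\le\tau\,\frac{(B_0+2B_1)^2}{4B_1}=1.5130\ldots<1.514 .$$

The remaining term is at most $4\tau/K<2.2/K$. ∎

## D Deferred Proofs of the Propositions

### D.1 Proof of Proposition 2

For $\kappa=0$ the Gaussian mechanism suffices. Otherwise put $\zeta=(\kappa\sqrt d/(n\mu))^{1/3}$, which tends to zero. Each record is $(\zeta^3\mu/\sqrt d)$-smooth. The mechanism has three steps.

1. Release $Y\sim\mathcal N(x^*,\zeta^{-2}I)$.
2. Release $\hat g=\sum_i\nabla\ell_i(Y)+\xi$, where $\xi\sim\mathcal N(0,(1-2\zeta^2)^{-1}I)$.
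3. On the ball of radius $4\sqrt d/\zeta$ about $Y$, draw $X$ with density proportional to $e^{-F/(16\zeta^2)}$, where

$$F(x)=\tfrac12\|x\|^2+\langle\hat g,x\rangle+\sum_i\big(\ell_i(x)-\langle\nabla\ell_i(Y),x\rangle\big).$$

For fixed $(Y,\hat g)$, each record contributes to $F$ a convex function that is $4\zeta^2\mu$-Lipschitz on the ball. By Lemma 1, the third step is $\zeta\mu$-GDP. The three squared parameters sum to $(\zeta^2+1-2\zeta^2+\zeta^2)\mu^2=\mu^2$.

For accuracy, note that $F=f+\langle\xi,\cdot\rangle$. By strong convexity, its global minimizer $x_\xi$ satisfies $\|x_\xi-x^*\|\le\|\xi\|$ and $f(x_\xi)-f(x^*)\le\|\xi\|^2/2$.

With probability $1-o(1)$, we have $\|\xi\|^2\le(1+o(1))d$ and $\|Y-x^*\|\le2\sqrt d/\zeta$, so $x_\xi$ lies in the ball. Lemma 2 and Markov's inequality then give $F(X)-F(x_\xi)\le\zeta d$ with probability at least $1-16\zeta$. In that case $\|X-x_\xi\|\le\sqrt{2\zeta d}$, and

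$$f(X)-f(x^*)\le\tfrac12\|\xi\|^2+\zeta d+\|\xi\|\sqrt{2\zeta d}\le(1+o(1))\,d/2. \qquad∎$$

### D.2 Proof of Proposition 4

The first step has squared GDP parameter $\mu^2/5$. By Lemma 1, the second has squared parameter $\mu^2/(\frac32\cdot\frac56)=4\mu^2/5$. They sum to $\mu^2$.

Translate so that $x^*=0$. Let $m(Y)=\mathbb E[X\mid Y]$, and define $y$ by $\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y)=\frac56yd$. The Jacobian of $m$ is $\frac35\operatorname{Cov}(X\mid Y)$, so Gaussian integration by parts gives $\mathbb E\langle Y,X\rangle=\frac52yd$.

Since $\mathbb E\|Y\|^2=5d$, Cauchy–Schwarz gives $\mathbb E\|m(Y)\|^2\ge\frac54y^2d$. Hence $\mathbb E\|X\|^2\ge(\frac56y+\frac54y^2)d$. By strong convexity and (4),

$$\begin{aligned}\mathbb Ef(X)-f(0)&\le\mathbb E\langle\nabla f(X),X\rangle-\tfrac12\mathbb E\|X\|^2\\&=\tfrac56d+\tfrac12\mathbb E\langle Y,X\rangle-\mathbb E\|X\|^2\\&\le\big(\tfrac56+\tfrac5{12}y-\tfrac54y^2\big)d\le\tfrac{125}{144}\,d. \qquad∎\end{aligned}$$

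### D.3 Proof of Proposition 5

On linear losses, posterior sampling outputs $\mathcal N(x^*,TI)$, and one record can move $x^*$ by exactly $\mu$. So $\mu$-GDP forces $T\ge1$. The expected loss has derivative $\operatorname{Var}(f)/T^2\ge0$ in $T$, so it suffices to treat $T=1$.

Let $\varphi(x)=\sqrt{\|x\|^2+d/k^4}$, and let every record equal $(k\sqrt d/n)\varphi$. Each record is $\mu$-Lipschitz and $(k^3/n)$-smooth, as required. The objective is $f=\frac12\|x\|^2+k\sqrt d\,\varphi$, with minimizer $0$. By (4),

$$d=\mathbb E\|X\|^2+k\sqrt d\ \mathbb E\frac{\|X\|^2}{\varphi(X)}\le\mathbb E\|X\|^2+k\sqrt d\ \mathbb E\varphi(X). \tag{11}$$

The equality in (11) gives $\mathbb E\|X\|^2\le d$, and so $\mathbb E\varphi(X)\le\sqrt{2d}$.

The vector field $x\varphi(x)$ has divergence at most $(d+1)\varphi(x)$. Integrating by parts against it,

$$k\sqrt d\ \mathbb E\|X\|^2\le\mathbb E\langle\nabla f(X),X\varphi(X)\rangle\le(d+1)\sqrt{2d}.$$

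Thus $\mathbb E\|X\|^2\le3d/k$. Finally, $f(0)=d/k$, so (11) yields

$$\mathbb Ef(X)-f(0)\ge d-\tfrac12\mathbb E\|X\|^2-\frac dk\ge\Big(2-\frac5k\Big)\frac d2. \qquad∎$$
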